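# The Exact Limits of Adaptation to Intrinsic Dependence in Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Cai (2026) showed that a diffusion language model with random batch sizes generates $L$ tokens in $K$ steps with KL error about $\mathsf{TC}\cdot(\log L)/K$ or $\mathsf{DTC}\cdot(\log L)/K$, where $\mathsf{TC}$ and $\mathsf{DTC}$ are the total and dual total correlation of the target. We determine exactly how far these guarantees can be improved. For every $K$ and $L$, we compute the minimax KL error over all algorithms that make $K$ forward passes, including those that remask, verify or adapt to the predictions. An explicit unmasking schedule attains it. For $\log L\ll K\ll L$, the optimal coefficient is $(1+o(1))\log(L/K)/(2K)$. The optimal TC schedule then has asymptotically at most half the error of Zhao and Cai's on every target. Their DTC schedule breaks down at $K=\log L$, while the optimal coefficient stays bounded for all $K\gtrsim\log L$. The exact lower bound uses large vocabularies. For $K=L^{o(1)}$, the same leading constants hold for binary sequences, with a predictor whose error is superpolynomially small.

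## 1 Introduction

A masked diffusion language model (DLM) is accessed through a *mask predictor*. Given a partially revealed sequence, one forward pass returns the conditional marginal of every masked token. The usual sampler starts from a fully masked sequence and, after each pass, fills a batch of positions with independent draws from these marginals.

### 1.1 Trade-off between forward passes and accuracy

Larger batches save passes but discard more dependence. The size of the loss depends on the target, which the sampler does not know.

**Prior theory on DLM sampling.** Li and Cai (2025) proved an $O((\mathsf{TC}+\mathsf{DTC})/K)$ bound for equal batches. Chen, Cong and Li (2025) and Lavenant and Zanella (2025) gave an exact error formula for uniformly random unmasking orders. Zhao and Cai (2026) randomized the batch sizes. Their two schedules, $\pi_{\mathsf{tc}}$ and $\pi_{\mathsf{dtc}}$, depend only on $(K,L)$ and have errors at most

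$$
\frac{H_{L-K+1}-1}{K+H_{L-K+1}-2}\,\mathsf{TC}\qquad\text{and}\qquad \frac{H_{L-1}}{K-H_{L-1}}\,\mathsf{DTC}.
$$

Here $H_n$ is the harmonic number, and the second bound requires $K>H_{L-1}$. Dmitriev, Huang and Wei (2026) and Wainwright (2026) obtained guarantees in terms of finer dependence measures.

**Gap.** There are three ways one might improve these bounds. The law of the batch sizes could be changed. The analysis could be sharpened, since it averages the KL error over schedules, and the error of the actual output law can be far smaller (Wu, 2026). Finally, the sampler could adapt to the predictions, revise tokens, or abandon unmasking altogether. We ask:

> *What is the best guarantee that any use of $K$ forward passes can provide?*

### 1.2 Our contributions

In the worst case, only the first of the three options helps.

- **An exact minimax theorem.** A scalar recursion gives the optimal coefficient over all $K$-pass samplers, for every finite $K$ and $L$ (Theorem 1). The lower bound concerns the output law and holds with the exact predictor.
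- **The size of the improvement.** We evaluate the optimal coefficient and identify both schedules of Zhao and Cai in closed form. The possible gain is a factor of two when $\log L\ll K=L^{o(1)}$. For DTC it is unbounded at $K=\log L$ (Theorem 2).
- **Binary vocabularies.** The leading constants persist for binary targets with $\mathsf{TC}\le1$ or $\mathsf{DTC}\le1$, given a nearly exact predictor (Theorem 3).
- **Simultaneous adaptation.** Zhao and Cai ask whether one schedule can be optimal for both measures. At the level of leading constants it cannot: the two step budgets add (Corollary 1).

### 1.3 Related work

**Lower bounds.** Nearly linear query lower bounds for unrestricted masked samplers are due to Chen, Cong and Li (2025), using MDS codes, and to Chen and Wang (2026), using the hidden random codebooks of Xun and Price (2026). Anari, Gao and Rubinstein (2024) bound the number of parallel rounds. Our instances build on the MDS and codebook constructions. A single hidden code cannot give the sharp KL error, because a sampler can guess its size at a cost of $O(\log L)$ nats. We therefore superimpose many codes and find the exponential rate at which a sampler can satisfy all of them.

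Wen et al. (2026) and Wu (2026) prove lower bounds for adaptive policies that commit tokens irrevocably. Wainwright (2026) finds the leading-order error of the best discretization for a given target. Those results do not cover unrestricted samplers.

**Randomized grids.** Our schedule uses the systematic sampling of Madow (1949). Randomly shifted geometric grids are standard in online bidding (Chrobak et al., 2008). With DTC weights, our scalar game is a bidding game that caps the number of bids and charges only the winning bid. That game is solved, for a different sampling problem, in arXiv:2612.22215, and we do not claim its value as new. Our main contribution is that such games govern every algorithm that uses a mask predictor.

### 1.4 Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $a_+=\max\{a,0\}$. The target $p$ is a law on $\mathbb X^L$, where $\mathbb X$ is finite and $L\ge2$. Its marginals are written $p(x_S)$. We take $1\le K\le L$. The symbol $\bullet$ stands for $\mathsf{tc}$ or $\mathsf{dtc}$.

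## 2 Preliminaries

**Samplers.** A *$K$-pass sampler* is any randomized algorithm that makes at most $K$ adaptive queries and outputs a sequence. A query is an arbitrary context $x_S$, and its answer is $(\widehat p_i(\cdot\mid x_S))_{i\notin S}$. Computation is unrestricted. We write $Q$ for the output law.

The predictor is *exact* if it returns the conditional marginals $p_i(\cdot\mid x_S)$. The targets in our query lower bounds have full support, so these marginals are always defined. For a general predictor, let

$$
e_n=\mathbb E\,\mathsf{KL}\big(p_i(\cdot\mid X_S)\,\|\,\widehat p_i(\cdot\mid X_S)\big),\qquad \bar\varepsilon_{\mathsf{pred}}=L\max_{0\le n<L}e_n,
$$

where $X\sim p$, $S$ is a uniform $n$-subset, and $i$ is uniform outside $S$.

**Unmasking schedules.** A *$K$-step schedule* $\pi$ is a law on *checkpoint sets* $\mathcal N\subseteq[L]$ with $L\in\mathcal N$ and $|\mathcal N|\le K$. Positions are unmasked in uniformly random order, and a batch ends whenever the number revealed reaches a checkpoint. The *overshoot* at $z$ is

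$$
\mathrm{ov}_{\mathcal N}(z)=\min\{n-z: n\in\mathcal N,\ n\ge z\}.
$$

Let $\mathcal E(\pi,p)$ be the KL divergence from $p$ to the output law given the batches, averaged over the batches. This is the quantity Zhao and Cai bound. By convexity, $\mathsf{KL}(p\|Q)\le\mathcal E(\pi,p)$.

**Information-theoretic measures.** Let $h_n$ be the average of $H(X_S)$ over $|S|=n$. The *profile* of $p$ is

$$
\Delta_d(p)=2h_d-h_{d-1}-h_{d+1},\qquad d\in[L-1].
$$

Each entry is an average of conditional mutual informations, so it is nonnegative. For positive weights $c$, put $\mathsf C_c(p)=\sum_dc_d\Delta_d(p)$. Summation by parts gives the two main examples:

$$
\mathsf{TC}=Lh_1-h_L=\sum_d(L-d)\Delta_d,\qquad \mathsf{DTC}=h_L-L(h_L-h_{L-1})=\sum_d d\,\Delta_d .
$$

We also write these as $\mathsf C_{\mathsf{tc}}$ and $\mathsf C_{\mathsf{dtc}}$.

The formula of Chen, Cong and Li and of Lavenant and Zanella reads

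$$
\mathcal E(\pi,p)=\sum_{d=1}^{L-1}\mathbb E[\mathrm{ov}_{\mathcal N}(d)]\,\Delta_d(p)+\varepsilon_{\mathsf{pred}}(\pi),\qquad 0\le \varepsilon_{\mathsf{pred}}(\pi)\le\bar\varepsilon_{\mathsf{pred}}. \tag{1}
$$

Indeed, by the chain rule, a batch from $a$ to $b$ revealed tokens contributes prediction error $(b-a)e_a$ and conditional total correlation $(b-a)(h_{a+1}-h_a)-(h_b-h_a)=\sum_{a<d<b}(b-d)\Delta_d$.

## 3 Main results

### 3.1 Unmasking scheme

Given tolerances $c\in[0,\infty)^{L-1}$, set $u_L=0$ and, for $d=L-1,\dots,1$,

$$
u_d=u_d(c)=\min\Big\{u\ge u_{d+1}:\ \sum_{e=d+1}^{L}(1-u+u_e)_+\le c_d\Big\}. \tag{2}
$$

The schedule $\pi^\star(c)$ draws a single $U\sim\mathsf{Unif}[0,1)$ and uses the checkpoints

$$
\mathcal N=\{L\}\cup\{d\in[L-1]:(u_{d+1},u_d]\cap(U+\mathbb Z)\ne\varnothing\}.
$$

For positive weights $c$, define

$$
\rho_c=\min\{\rho\ge0:u_1(\rho c)\le K-1\}.
$$

This number can be found by bisection. We write $\rho_{\mathsf{tc}}$ for $c_d=L-d$ and $\rho_{\mathsf{dtc}}$ for $c_d=d$.

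### 3.2 Theoretical guarantees

**Theorem 1 (exact minimax error).** *Fix $K$, $L$ and positive weights $c$.*

*(a) The schedule $\pi^\star=\pi^\star(\rho_cc)$ uses at most $K$ steps. For every target and predictor,*

$$
\mathsf{KL}(p\|Q)\le\mathcal E(\pi^\star,p)\le\rho_c\,\mathsf C_c(p)+\varepsilon_{\mathsf{pred}}(\pi^\star).
$$

*(b) For all $D,\zeta>0$ there is a finite vocabulary with the following property. For every $K$-pass sampler with the exact predictor, some full-support target satisfies*

$$
\mathsf C_c(p)\le D\qquad\text{and}\qquad\mathsf{KL}(p\|Q)\ge\rho_cD-\zeta .
$$

To evaluate the coefficient, define the increasing functions

$$
\phi_{\mathsf{tc}}(\lambda)=1-\frac{1-e^{-\lambda}}{\lambda},\qquad \phi_{\mathsf{dtc}}(\lambda)=\frac{e^\lambda-1}{\lambda}-1 .
$$

Both equal $\lambda/2+O(\lambda^2)$ near zero.

**Theorem 2 (size of the improvement).** *Let $L/K\to\infty$ with $\lambda=\log(L/K)/K$ bounded, and use the exact predictor.*

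*(a) $\rho_\bullet=(1+o(1))\,\phi_\bullet(\lambda)$.*

*(b) For every target, $\mathcal E(\pi_{\mathsf{tc}},p)\ge\frac{\lambda}{1+\lambda}\mathsf{TC}(p)$.*

*(c) Let $p$ be a fair bit repeated $L$ times. If $\limsup\lambda<1$, then $\mathcal E(\pi_{\mathsf{dtc}},p)\ge(1-o(1))\frac{\lambda}{1-\lambda}\mathsf{DTC}(p)$. If $\liminf\lambda\ge1$, then $\mathcal E(\pi_{\mathsf{dtc}},p)/\mathsf{DTC}(p)\to\infty$.*

The vocabulary in Theorem 1(b) is very large. The next result replaces it by two symbols, at the price of a tiny prediction error.

**Theorem 3 (binary vocabulary).** *Fix $\alpha\in(0,1/9)$ and let $L$ be large. Suppose $K\le L^\alpha$ and $1\le D\le L^\alpha$. For every $K$-pass sampler, there are a full-support target on $\{0,1\}^L$ and a predictor such that*

$$
\mathsf C_\bullet(p)\le D,\qquad \bar\varepsilon_{\mathsf{pred}}\le e^{-L^\alpha},\qquad 
\mathsf{KL}(p\|Q)\ge(1-o(1))\,\phi_\bullet\!\Big(\frac{(1-9\alpha)\log L}{K+1}\Big)D .
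$$

*The $o(1)$ is uniform in $K$, $D$ and the sampler.*

When $\log L\lesssim K=L^{o(1)}$, we may take $\alpha$ arbitrarily small. Theorem 3 then matches Theorem 2(a), including the leading constant.

**Corollary 1 (the budgets add).** *Fix $\lambda_1,\lambda_2>0$ and use the exact predictor. The least $K$ for which one schedule satisfies*

$$
\mathcal E(\pi,p)\le\min\{\phi_{\mathsf{tc}}(\lambda_1)\mathsf{TC}(p),\ \phi_{\mathsf{dtc}}(\lambda_2)\mathsf{DTC}(p)\}
$$

*for all targets and vocabularies is $(1/\lambda_1+1/\lambda_2+o(1))\log L$.*

These results have several implications.

- *Improvement on every target.* For $\log L\ll K\ll L$, the optimal TC schedule has $\mathcal E(\pi^\star,p)\le(\frac12+o(1))\mathcal E(\pi_{\mathsf{tc}},p)$ for all $p$ simultaneously.
- *Iteration complexity.* Suppose $\mathsf C_\bullet\le D$ and $1\ll D/\varepsilon\ll L$. The number of passes necessary and sufficient for KL error $\varepsilon$ on all vocabularies is $(1+o(1))\frac{D}{2\varepsilon}\log\frac{L\varepsilon}{D}$.
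- *The threshold $K=\log L$.* The pole in the DTC bound of Zhao and Cai is a real feature of their schedule. The minimax coefficient has no pole, and tends to $e-2$ at that point.
- *Scope of Corollary 1.* It concerns the averaged error $\mathcal E$. For the output law, choosing between the two optimal schedules by a fair coin achieves the smaller bound up to an additive $\log2$.

## 4 Analysis

Both query lower bounds exhibit a set $G$ that the sampler rarely hits. We convert this into a KL bound with the Donsker–Varadhan inequality for the test function $a\mathbf 1_G$:

$$
\mathsf{KL}(p\|Q)\ge a\,p(G)-\log\big(1+(e^a-1)Q(G)\big)\ge a\,p(G)-e^aQ(G),\qquad a\ge0. \tag{3}
$$

The lemmas of this section are proved in Appendix A.

### 4.1 Analysis for the exact minimax error (Proof of Theorem 1)

**Step 1: Optimizing over schedules.**

**Lemma 1.** *A $K$-step schedule with $\mathbb E\,\mathrm{ov}_{\mathcal N}(d)\le c_d$ for all $d$ exists if and only if $u_1(c)\le K-1$. In that case $\pi^\star(c)$ is such a schedule.*

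Together with (1), this proves part (a). It also shows that

$$
\rho_c=\min_\pi\max_d\ \mathbb E\,\mathrm{ov}_{\mathcal N}(d)/c_d. \tag{4}
$$

**Step 2: Reducing arbitrary samplers to schedules.** The next lemma shows that, for any profile, the error of the best schedule is a limit for all algorithms.

**Lemma 2.** *Let $\Delta\in[0,\infty)^{L-1}$ and $V=\min_{\mathcal N}\sum_d\mathrm{ov}_{\mathcal N}(d)\Delta_d$, where $\mathcal N$ ranges over checkpoint sets of size at most $K$. There are finite families $\mathcal F_m$ of full-support targets on vocabularies $\mathbb X_m$ such that, as $m\to\infty$,*

$$
\max_{p\in\mathcal F_m}\|\Delta(p)-\Delta\|_\infty\to0,\qquad \inf_{K\text{-pass samplers}}\ \max_{p\in\mathcal F_m}\mathsf{KL}(p\|Q)\ge V-o(1),
$$

*where the predictor is exact.*

**Step 3: Choosing the least favorable profile.** By (4) and von Neumann's minimax theorem, some probability vector $\theta$ satisfies $\sum_d\theta_d\,\mathrm{ov}_{\mathcal N}(d)/c_d\ge\rho_c$ for every $\mathcal N$. Apply Lemma 2 with $\Delta_d=D'\theta_d/c_d$, where $D'<D$. Then $V\ge\rho_cD'$, and $\mathsf C_c\le D$ on $\mathcal F_m$ for large $m$. Taking $D'$ close to $D$ proves part (b). ∎

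### 4.2 Analysis for the coefficients (Proof of Theorem 2 and Corollary 1)

Put $\xi(z)=z$ in the DTC case and $\xi(z)=w-z$ in the TC case. In this subsection $w=L$, so $c_d=\xi(d)$.

**Lemma 3.** *Let $\xi>0$ on $[a,b]$ and put $W=|\log(\xi(b)/\xi(a))|$. If a finite set $\mathcal N$ has an element at least $b$ and at most $k-1$ elements in $(a,b)$, then*

$$
\int_a^b\frac{\mathrm{ov}_{\mathcal N}(z)}{\xi(z)^2}\,dz\ge W\phi_\bullet(W/k).
$$

**Step 1: Lower bound on $\rho_\bullet$.** Rounding $z$ up to an integer shows that the optimal schedule has $\mathbb E\,\mathrm{ov}_{\mathcal N}(z)\le\rho_\bullet(\xi(z)+1)+1$ on $(0,L)$. Apply Lemma 3 on $\{z:K\le\xi(z)\le L\}$, where $W=\log(L/K)$:

$$
W\phi_\bullet(\lambda)\le\rho_\bullet W+(\rho_\bullet+1)/K.
$$

Since $1/(KW)=\lambda/W^2$ and $\phi_\bullet(\lambda)\asymp\lambda$, we get $\rho_\bullet\ge(1-o(1))\phi_\bullet(\lambda)$.

**Step 2: Upper bound on $\rho_\bullet$.** Consider the random grid $\{e^{\lambda'(i+U)}:i\in\mathbb Z\}$. Use as checkpoints $L$ and every $\lfloor z\rfloor\in[L-1]$ for which $\xi(z)$ lies on the grid.

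For $d\in[L-1]$, let $z\ge d$ be the first point with $\xi(z)$ on the grid. Then $|\log(\xi(z)/\xi(d))|$ is uniform on $[0,\lambda')$, so

$$
\mathbb E\,\mathrm{ov}_{\mathcal N}(d)\le\mathbb E[z-d]=\phi_\bullet(\lambda')\,\xi(d).
$$

For an integer $m\ge1$, grid points below $m$ produce at most $m$ distinct checkpoints. Hence

$$
|\mathcal N|\le1+m+\lceil\log(L/m)/\lambda'\rceil. \tag{5}
$$

Choose $m=\lceil K/W\rceil$ and $\lambda'=\log(L/m)/(K-m-1)$. Since $K,W\to\infty$, we have $\lambda'=(1+o(1))\lambda$. By (4), part (a) follows.

**Step 3: Solving the recursion of Zhao and Cai.**

**Lemma 4.** *Let $\mathcal R$ be a random $(K-1)$-subset of $[L-1]$, with probability proportional to $\prod_{x\in\mathcal R}1/x$. Apart from $L$, the checkpoints of $\pi_{\mathsf{dtc}}$ have the law of $\mathcal R$, and those of $\pi_{\mathsf{tc}}$ have the law of $L-\mathcal R$.*

Thus the two schedules are time reversals of each other. By the classical Feller coupling, their batch sizes are the cycle lengths of a uniform permutation conditioned to have $K$ cycles.

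Let $k=K-1$ and $n+k<L$. Let $E_j$ be the $j$th elementary symmetric polynomial in $\{1/x:n<x<L\}$. Extending a $(k-1)$-subset by one element gives

$$
kE_k\ge E_{k-1}\sum_{x=n+k}^{L-1}\frac1x\ge E_{k-1}\log\frac{L}{n+k}.
$$

Therefore

$$
\mathbb P\{n\notin\mathcal R\mid\mathcal R\cap[n-1]=\varnothing\}=\frac{E_k}{E_k+E_{k-1}/n}\ge\frac{n}{n+K/\log(L/(n+k))}. \tag{6}
$$

Lemma 3 of Zhao and Cai (2026) states that $\mathcal E(\pi_{\mathsf{tc}},p)=f_{\mathsf{tc}}(K,L)\,\mathsf{TC}(p)$ for every $p$. Apply this to the uniform law on even-parity strings, whose profile is supported at $d=L-1$. By (1) and (6),

$$
f_{\mathsf{tc}}(K,L)=\mathbb P\{1\notin\mathcal R\}\ge\lambda/(1+\lambda).
$$

This proves part (b).

The profile of the repeated bit is supported at $d=1$. With $\theta=K/\log(L/(2K))=(1+o(1))/\lambda$, equations (1) and (6) give

$$
\frac{\mathcal E(\pi_{\mathsf{dtc}},p)}{\mathsf{DTC}(p)}=\sum_{n=1}^{L-1}\mathbb P\{\mathcal R\cap[n]=\varnothing\}\ge\sum_{n=1}^K\prod_{j=1}^n\frac{j}{j+\theta}.
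$$

If $\lambda\to0$, the first term is $(1-o(1))\lambda$. Along a subsequence on which $\lambda$ has a positive limit, apply Fatou's lemma. The infinite series equals $1/(\theta-1)$ for $\theta>1$ and diverges for $\theta\le1$. This proves part (c). ∎

**Step 4: Simultaneous adaptation.** The union of two grids from Step 2 gives the upper bound in Corollary 1, by (5) with $m=1$.

Conversely, a Reed–Solomon code of dimension $d$ has profile supported at $d$. A schedule satisfying the corollary must therefore have

$$
\mathbb E\,\mathrm{ov}_{\mathcal N}(d)\le\min\{\phi_{\mathsf{tc}}(\lambda_1)(L-d),\ \phi_{\mathsf{dtc}}(\lambda_2)d\}.
$$

Let $k_2-1$ count its checkpoints in $(1,L/2)$, and put $W=\log(L/2)$. As in Step 1, $\mathbb E\,\phi_{\mathsf{dtc}}(W/k_2)\le\phi_{\mathsf{dtc}}(\lambda_2)+o(1)$. The map $k\mapsto W\phi_\bullet(W/k)$ is convex, being the perspective of the convex function $\ell\phi_\bullet(\ell)$. Jensen's inequality gives $\mathbb Ek_2\ge(1-o(1))W/\lambda_2$. The interval $(L/2,L-1)$ similarly gives $\mathbb Ek_1\ge(1-o(1))W/\lambda_1$. Finally, $k_1+k_2\le K+1$. ∎

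### 4.3 Analysis for binary targets (Proof of Theorem 3)

We identify a binary string with its set of ones. The target is built from a random tree of nested allowed sets. Each level of the tree becomes identifiable at a different number of revealed ones.

**Step 1: Parameters.** Put

$$
R=L^\alpha,\qquad w=\lfloor L/R^2\rfloor,\qquad N=\lceil(1-9\alpha)R\log L\rceil+1,\qquad y_i=\lceil R^6e^{i/R}\rceil .
$$

Then $y_{N+1}\le w/2$. For $0\le j\le N+1$, define thresholds $d_j=y_j$ in the DTC case and $d_j=w-y_{N+1-j}$ in the TC case. Write $\xi_j=\xi(d_j)$, using this value of $w$. Then

$$
\xi_j\ge R^6,\qquad d_{j+1}-d_j=(1+O(1/R))\frac{\xi_j}{R},\qquad \Big|\log\frac{\xi_N}{\xi_0}\Big|=\frac NR+O(R^{-6}). \tag{7}
$$

For $j\in[N]$, set $\gamma_j=R^4/\xi_j$, $t_j=\lceil\gamma_jL\rceil$ and $L_j=L_{j-1}-t_j$, with $L_0=L$. Since $\sum_j\gamma_j=O(1/R)$ and $\gamma_jL\ge R^4$, we have $L_N=(1-o(1))L$.

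Let $\beta_j(n)$ be the probability that a uniform $L_j$-subset of an $L_{j-1}$-set contains $n$ given elements. It equals $\prod_{a=0}^{n-1}(1-t_j/(L_{j-1}-a))$ for $n\le L_j$, and we set it to zero for larger $n$. For $n\le n'$,

$$
\beta_j(n')\le\beta_j(n)e^{-\gamma_j(n'-n)},\qquad \beta_j(n')\ge\beta_j(n)e^{-(1+o(1))\gamma_j(n'-n)}\quad\text{if }n'\le w. \tag{8}
$$

Finally, let $M_j=\lceil1/\beta_j(d_{j+1})\rceil$.

**Step 2: Target and predictor.** Build a tree of depth $N$ whose root carries the set $[L]$. Each node $v$ at depth $j-1$ has $M_j$ children, which carry independent uniform $L_j$-subsets of its set $B_v$.

Let $\mu_v$ be the law of a uniform $\omega$-subset of $B_v$. Here $\omega=w$ in the TC case, and $\omega\sim\mathsf{Bin}(L_N,w/L_N)$ in the DTC case. Let $P_j$ be the average of $\mu_v$ over depth $j$. For $\delta\in[1/L,1/2]$, put

$$
\nu=\mathsf{Ber}(w/L)^{\otimes L},\qquad p^{(j)}=(1-\delta)\nu+\delta P_j,\qquad p=p^{(N)}.
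$$

On a context with $n$ ones, the predictor returns the exact conditional marginals of $p^{(J(n))}$, where $J(n)=|\{j\in[N]:d_j\le n\}|$.

**Step 3: Properties of the random tree.** Fix a sampler. Let $G$ consist of the strings with at least $d_N$ ones that are contained in some leaf set. Write $\Phi=\phi_\bullet((1-9\alpha)\log L/(K+1))$, and note that $\Phi\gtrsim(\log L)/R$. The following estimates are uniform in $\delta$.

**Lemma 5.** *With probability at least $0.9$, $\mathsf C_\bullet(p)\le(1+o(1))\,\delta NR^4$.*

**Lemma 6.** *$\mathbb E\,\bar\varepsilon_{\mathsf{pred}}\le6NL^3e^{-R^2}$.*

**Lemma 7.** *$\mathbb E\,Q(G)\le e^{-\Gamma}$ for some $\Gamma=(1-o(1))NR^4\Phi$.*

**Step 4: Putting everything together.** Choose $\delta=(1-o(1))D/(NR^4)$ so that the bound in Lemma 5 is at most $D$. By Markov's inequality, some tree satisfies that bound together with $\bar\varepsilon_{\mathsf{pred}}\le e^{-R}$ and $Q(G)\le10e^{-\Gamma}$.

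Every tree has $p(G)\ge\delta\,\mathbb P\{\omega\ge d_N\}=(1-o(1))\delta$. Applying (3) with $a=\Gamma-\log(10/\delta)$ gives

$$
\mathsf{KL}(p\|Q)\ge(1-o(1))\delta a-\delta=(1-o(1))D\Phi .\qquad∎
$$

## 5 Numerical illustration

The values below come from the formulas, without simulation.

For $L=5$ and $K=3$, the coefficient of $\pi_{\mathsf{tc}}$ is $9/35$. Recursion (2) gives the smaller value $\rho_{\mathsf{tc}}=5/21$, with $(u_4,u_3,u_2,u_1)=(16,27,35,42)/21$.

For $K\sim(\log L)/\lambda$, Theorem 2 and the upper bounds of Zhao and Cai give the following limiting worst-case coefficients.

| $\lambda$ | $\pi_{\mathsf{tc}}$ | minimax, TC | $\pi_{\mathsf{dtc}}$ | minimax, DTC |
|---|---|---|---|---|
| 0.1 | 0.091 | 0.048 | 0.111 | 0.052 |
| 0.5 | 0.333 | 0.213 | 1 | 0.297 |
| 1 | 0.5 | 0.368 | $\infty$ | 0.718 |
| 2 | 0.667 | 0.568 | $\infty$ | 2.195 |

## 6 Discussion

Among vocabulary-free guarantees that are linear in the profile, the best is attained by random-order unmasking with systematically sampled checkpoints. Confidence rules, remasking and verification can help on particular targets, but they cannot improve such a guarantee at any $K$ or $L$.

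Two questions remain open. First, does the sharp constant persist when the vocabulary is binary and the predictor is also exact? Second, what is the exact trade-off when many forward passes may run in parallel and only rounds are counted?

## A Proof of main lemmas

We may assume that a sampler makes exactly $K$ queries and is defined on every sequence of answers. Its output is treated as query $K+1$, with all positions revealed.

### A.1 Proof of Lemma 1

For every checkpoint set,

$$
\mathrm{ov}_{\mathcal N}(d)=\sum_{e=d+1}^L\mathbf 1\{\mathcal N\cap[d,e-1]=\varnothing\}.
$$

Under $\pi^\star(c)$, the event in the sum says that $(u_e,u_d]$ misses $U+\mathbb Z$. Its probability is $(1-u_d+u_e)_+$, so (2) gives $\mathbb E\,\mathrm{ov}_{\mathcal N}(d)\le c_d$. Also $|\mathcal N|\le1+\lceil u_1\rceil$.

Conversely, take any $K$-step schedule meeting the tolerances. Put $v_d=\mathbb E|\mathcal N\cap[d,L-1]|$, so $v_L=0$. The union bound gives $\sum_{e>d}(1-v_d+v_e)_+\le c_d$. If $v_e\ge u_e$ for all $e>d$, then $v_d$ is feasible in (2), so $v_d\ge u_d$. By downward induction, $u_1\le v_1\le K-1$. ∎

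### A.2 Proof of Lemma 2

**Step 1: Construction.** Put $\Delta_0=V$. For $d=0,\dots,L-1$, let $q_d=2^{\lceil m\Delta_d/\log2\rceil+L}$. Let $C_d\subseteq\mathbb F_{q_d}^L$ be a Reed–Solomon code of dimension $d$, with $C_0=\{0\}$. Any $d$ coordinates of a uniform codeword are independent and uniform, and they determine the codeword.

For shifts $s_d\in\mathbb F_{q_d}^L$, define

$$
P_d=\Big(1-\frac1m\Big)\mathsf{Unif}(s_d+C_d)+\frac1m\mathsf{Unif}(\mathbb F_{q_d}^L),\qquad p_s=\Big(1-\frac1m\Big)\delta_{\mathbf 0}+\frac1m\bigotimes_dP_d .
$$

The vocabulary is $\mathbb X_m=\prod_d\mathbb F_{q_d}$, so each token has one symbol in each *layer* $d$. Let $\mathcal F_m$ consist of all the $p_s$.

The entropy of a mixture exceeds the average entropy of its components by an amount between zero and the entropy of the mixing weights. Hence, uniformly in $s$,

$$
H_{p_s}(X_S)\to\sum_{d\ge1}\min\{|S|,d\}\Delta_d .
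$$

Taking second differences gives $\Delta(p_s)\to\Delta$.

**Step 2: What a query reveals.** Say that $x_S$ *hits* layer $d$ if $|S|\ge d$ and its $d$th layer extends to a word of $s_d+C_d$. For uniform $s_d$, a fixed query of size $n\ge d$ hits with probability $q_d^{-(n-d)}$.

Suppose there is no hit, and let $T=S$ or $T=S\cup\{i\}$. For every extension $x_T$, its $P_d$-probability is $q_d^{-|T|}$ if $|S|<d$, and $q_d^{-|T|}/m$ otherwise. The exact answer can therefore be computed from the query and the shifts of the layers it hits.

**Step 3: Hitting every layer.** Draw independent uniform shifts and fix the sampler's seed. Let $G_s=\prod_d(s_d+C_d)$. An output in $G_s$ hits every layer. The *pattern* of such a run consists of its query sizes $n_1,\dots,n_K$, with $n_{K+1}=L$, and the first hitting times $k_d$. There are at most $C=(L+1)^K(K+1)^L$ patterns.

Fix a pattern. Define a simulated run that answers query $k$ using the true marginals for layers with $k_d\le k$, and the no-hit formulas for the other layers. Its $k$th query depends only on the shifts with $k_d<k$.

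If the real run has this pattern, it coincides with the simulated run. The $k$th simulated query must then have size $n_k$ and hit every layer with $k_d=k$. Exposing the shifts in order of $k_d$ bounds the probability of the pattern by

$$
\prod_dq_d^{-(n_{k_d}-d)}\le\exp\Big(-m\sum_{d=0}^{L-1}(n_{k_d}-d)\Delta_d\Big).
$$

If no query is empty, the term $d=0$ of the sum is at least $V$. Otherwise, the positive sizes among $n_1,\dots,n_{K+1}$ form a checkpoint set $\mathcal N$ of size at most $K$. Since $n_{k_d}-d\ge\mathrm{ov}_{\mathcal N}(d)$ for $d\ge1$, the sum is again at least $V$.

**Step 4: Conclusion.** Sum over patterns and average over seeds. For some $s$, the output law satisfies $Q(G_s)\le Ce^{-mV}$. Also $p_s(G_s)\ge(1-1/m)^L/m$. If $V>0$, inequality (3) with $a=mV-\log m$ gives $\mathsf{KL}(p_s\|Q)\ge V-o(1)$. For $V=0$ the bound is trivial. ∎

### A.3 Proof of Lemma 3

The elements of $\mathcal N$ cut $[a,b]$ into at most $k$ pieces. On a piece $(a',b')$, we have $\mathrm{ov}_{\mathcal N}(z)\ge b'-z$. With $\ell=|\log(\xi(b')/\xi(a'))|$,

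$$
\int_{a'}^{b'}\frac{b'-z}{\xi(z)^2}\,dz=\ell\phi_\bullet(\ell).
$$

This equals $e^{-\ell}-1+\ell$ for TC and $e^\ell-1-\ell$ for DTC. Both functions are convex and vanish at zero. The lengths $\ell$ sum to $W$, so Jensen's inequality completes the proof. ∎

### A.4 Proof of Lemma 4

Label a state by its number of masked tokens in the TC case, and by its number of revealed tokens in the DTC case. Revealing one token moves $x$ to $x^+=x+\sigma$, where $\sigma=-1$ and $\sigma=1$ respectively. Write $f_k(x)$ for the coefficient of Zhao and Cai with $k$ steps left, and put $g_k(x)=1+x^+f_k(x)$.

Their definitions (Section 3.1 of their paper) then take a common form. First, $g_1(x)$ is the number of masked tokens. For $k\ge2$, the first batch from state $a$ leads to state $x$ with probability $P(x)$. Here $x$ runs from $a^+$ to the state $x_*$ with $k-1$ masked tokens, and

$$
x^+P(x^+)g_{k-1}(x^+)=xP(x)\big(g_{k-1}(x)-1\big)\quad(x\ne x_*),\qquad 1+\sigma f_k(a)=P(a^+)g_{k-1}(a^+). \tag{9}
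$$

We prove two claims by induction on $k$:

1. The set of $k-1$ intermediate states has probability proportional to the product of the reciprocals of their labels.
2. The mean size of the first batch is $g_k(a)$.

Both hold for $k=1$. For the inductive step, let $E(x)$ be the elementary symmetric polynomial of degree $k-2$ in the reciprocal labels strictly between $x$ and the final state.

Starting at $x\ne x_*$ with $k-1$ steps, the schedule skips $x^+$ with probability $E(x^+)/E(x)$. Conditionally on this, its intermediate states have the same law as when it starts at $x^+$. Thus

$$
g_{k-1}(x)-1=g_{k-1}(x^+)E(x^+)/E(x).
$$

Substituting into (9) gives $P(x)\propto E(x)/x$, which proves claim 1.

Now sum the first identity in (9), using $g_{k-1}(x_*)=1$:

$$
\sum_xxP(x)=a^+P(a^+)g_{k-1}(a^+)=a^+(1+\sigma f_k(a)).
$$

The mean batch size is therefore $\sigma(\sum_xxP(x)-a)=1+a^+f_k(a)$, which proves claim 2. ∎

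### A.5 Proof of Lemma 5

We first record a soft-covering estimate, following the Jensen argument of Hou and Kramer (2013). Draw the tree, a uniform root-to-leaf path $v_0,\dots,v_N$, and $X\sim\mu_{v_N}$. For fixed $T\subseteq[L]$, put

$$
Z_j=\frac{\mu_{v_j}(X_T)}{M_j\,\mu_{v_{j-1}}(X_T)}.
$$

Condition on $X$, on the path and its sets, and on all sets at depths less than $j$. For every other node at depth $j$, the conditional mean of its law is the law of its parent. So the conditional mean of $P_j(X_T)$ is at most

$$
P_{j-1}(X_T)+\mu_{v_j}(X_T)/(M_1\cdots M_j).
$$

Also $P_{j-1}(X_T)\ge\mu_{v_{j-1}}(X_T)/(M_1\cdots M_{j-1})$. Jensen's inequality gives

$$
\mathbb E\Big[\log\frac{P_j(X_T)}{P_{j-1}(X_T)}\ \Big|\ X\Big]\le\mathbb E[\log(1+Z_j)\mid X]. \tag{10}
$$

**DTC case.** Each leaf law is a product measure, so $p$ is a mixture of products. Let $Y\sim p$ have mixture label $I$. As in Austin (2018),

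$$
\mathsf{DTC}(p)\le H(Y)-\sum_iH(Y_i\mid Y_{-i},I)=H(Y)-H(Y\mid I)\le H(I).
$$

Here $H(I)\le\delta\log(e/\delta)+\delta\sum_j\log M_j$. By (7) and (8), $\log M_j\le(1+o(1))R^4$. The claim thus holds for every tree.

**TC case.** Here $P_0$ is $\nu$ conditioned on having $w$ ones, an event of probability at least $1/(L+1)$. Since $\nu$ is a product measure,

$$
\mathsf{TC}(p)\le\mathsf{KL}(p\|\nu)\le\delta\big(\mathsf{KL}(P_N\|P_0)+\log(L+1)\big).
$$

By (8), $M_j\beta_j(w)=e^{-(1+o(1))R^4}$. Put $A=-\sum_j\log(M_j\beta_j(w))=(1+o(1))NR^4$. A union bound over leaves shows that the support of $P_N$ has $P_0$-mass at most $e^{-A}$. Hence $\mathsf{KL}(P_N\|P_0)\ge A$ for every tree.

For $T=[L]$, we have $Z_j=1/(M_j\beta_j(w))\ge1$. So (10) gives $\mathbb E\,\mathsf{KL}(P_N\|P_0)\le A+N\log2$. By Markov's inequality, $\mathsf{KL}(P_N\|P_0)\le A+10N$ with probability at least $0.9$. ∎

### A.6 Proof of Lemma 6

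Fix $S$ and $i\notin S$, and put $T=S\cup\{i\}$. Let $e(S,i)$ be the prediction error at this pair, averaged over the context under $p$. Write $J$ for the depth selected by the context on $S$.

**Step 1: Reduction to the ratios $Z_j$.** The function $\kappa(a,b)=a\log(a/b)-a+b$ is nonnegative and jointly convex. The chain rule and convexity give

$$
e(S,i)\le\sum_{x_T}\kappa\big(p(x_T),p^{(J)}(x_T)\big)\le\sum_{x_T}\kappa\big(P_N(x_T),P_J(x_T)\big).
$$

For fixed $x_T$, the depth $J$ is deterministic, and $\mathbb EP_J(x_T)=\mathbb EP_N(x_T)$. The linear terms therefore cancel in expectation. Telescoping and applying (10) yields

$$
\mathbb E\,e(S,i)\le\sum_{j=1}^N\mathbb E\big[\mathbf 1\{J<j\}\log(1+Z_j)\big]. \tag{11}
$$

**Step 2: Conditioning on the number of ones.** Fix $j$ and let $\omega=|X|$. By Bayes' rule, $Z_j=Z'Z''$, where

$$
Z'=\frac{\mu_{v_j}(X_T\mid\omega)}{M_j\,\mu_{v_{j-1}}(X_T\mid\omega)},\qquad Z''=\frac{\mu_{v_{j-1}}(\omega\mid X_T)}{\mu_{v_j}(\omega\mid X_T)}.
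$$

Given the sets at $v_{j-1}$ and $v_j$, the string $X$ has law $\mu_{v_j}$. Hence $\mathbb EZ''\le1$.

Write $B=B_{v_{j-1}}$, $F=B\setminus B_{v_j}$, $t=t_j$, and

$$
n=|X\cap T|,\quad r=\omega-n,\quad m=|B\setminus T|,\quad \ell=L_{j-1}-n,\quad z=\ell-m,\quad f=|F\setminus T|.
$$

Counting the completions of $X_T$ gives

$$
Z'=\frac{\binom{m-f}{r}/\binom mr}{M_j\beta_j(\omega)}=\frac1{M_j\beta_j(n)}\prod_{a=0}^{r-1}\frac{1-f/(m-a)}{1-t/(\ell-a)}. \tag{12}
$$

Given $(B,X)$, the set $F$ is a uniform $t$-subset of $B\setminus X$. Thus $f$ has the hypergeometric law in Lemma 8 below.

**Step 3: Typical contexts.** Put $\eta=\omega/L_{j-1}$. Given $(B,\omega)$, the counts $r$ and $n$ are hypergeometric, with means $\eta m$ and $\eta|B\cap T|\ge\eta z$. By (13) below and the Chernoff bound for $\omega$, the event

$$
w/2\le\omega\le2w,\qquad r\le2\eta m+R^2,\qquad \eta z\le2n+2R^2
$$

fails with probability at most $3e^{-R^2}$.

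Assume that this event holds and that $J<j$. Both conditions are determined by $(B,X)$. Then $\eta\le3/R^2$ and $n\le d_j$. Put $g=d_{j+1}-n$. By (7),

$$
g\ge\xi_{j+1}/(2R)\ge R^5/2,\qquad \gamma_jg\ge R^3/3 .
$$

Since $\omega\ge d_{j+1}$, we have $r\ge g\ge2R^2$, and hence $r\le4\eta m\le m/4$. Also $t\le(\ell-r)/2$ and $t/\ell\le2\gamma_j$.

Next, $rz/\ell\le\min\{r,\eta z\}$, because $z\le\ell$ and $r/\ell\le\eta$. This minimum is at most $5Rg$:

- In the TC case, $r=\xi_{j+1}+g\le5Rg$.
- In the DTC case, $\eta z\le2\xi_{j+1}+2R^2\le5Rg$.

Consequently,

$$
\frac{tr^2z}{\ell^2m}\le2\gamma_j\cdot4\eta\cdot5Rg\le\frac{120\gamma_jg}{R}.
$$

By (8), $1/(M_j\beta_j(n))\le e^{-\gamma_jg}$. For large $L$, equation (12) and Lemma 8 now give $\mathbb E[Z'\mid B,X]\le e^{-\gamma_jg/2}\le e^{-R^3/6}$.

**Step 4: Conclusion.** Apply Markov's inequality to $Z'$ at level $e^{-2R^2}$ and to $Z''$ at level $e^{R^2}$. This gives

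$$
\mathbb P\{J<j,\ Z_j>e^{-R^2}\}\le5e^{-R^2}.
$$

Always $\mu_{v_j}\le2^L\mu_{v_{j-1}}$, so $\log(1+Z_j)\le L$. By (11), $\mathbb E\,e(S,i)\le6NLe^{-R^2}$. The lemma follows from $\bar\varepsilon_{\mathsf{pred}}\le L\sum_ne_n$. ∎

### A.7 Proof of Lemma 7

**Step 1: What a query reveals.** Let a query have set of ones $A$. Say that it *lists* a node $v$ at depth $j\ge1$ if $|A|\ge d_j$ and $A\subseteq B_v$. Listing a node also lists its non-root ancestors.

A node with $A\not\subseteq B_v$ gives probability zero to the context. So the answer can be computed from the query and the sets of the listed nodes. An output in $G$ lists a leaf.

**Step 2: Listing a given leaf.** Generate the tree from independent random orderings of $[L]$, one per node. A node at depth $j$ keeps the first $L_j$ elements of its parent's set in its own ordering. Fix the seed, a path $v_1,\dots,v_N$, and all orderings off this path.

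A *pattern* records the numbers of ones $n_1,\dots,n_{K+1}$ in the queries, with $n_{K+1}\ge d_N$, and the time $k_j$ at which each $v_j$ is first listed. There are at most $(L+1)^{K+1}(K+1)^N$ patterns. Fix one.

Consider the run in which the subtree rooted at $v_j$ is omitted from every list, and let $A^{(j)}$ be the set of ones in its query $k_j$. This set depends only on the orderings at $v_1,\dots,v_{j-1}$. If the real run has the given pattern, the two runs agree through the choice of query $k_j$. Then $|A^{(j)}|=n_{k_j}$ and $A^{(j)}\subseteq B_{v_j}$.

Given the earlier orderings, this event has probability at most $\beta_j(n_{k_j})$. The pattern therefore has probability at most $\prod_j\beta_j(n_{k_j})$.

**Step 3: Summing over leaves.** Put $\mathcal N=\{n_1,\dots,n_{K+1}\}$. Since $n_{k_j}\ge d_j$, equations (7) and (8) give

$$
M_j\beta_j(n_{k_j})\le\frac{2\beta_j(d_j)}{\beta_j(d_{j+1})}e^{-\gamma_j(n_{k_j}-d_j)}\le\exp\Big(O(R^3)-R^4\,\frac{\mathrm{ov}_{\mathcal N}(d_j)}{\xi_j}\Big).
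$$

Summing over the $\prod_jM_j$ leaves and all patterns yields

$$
\mathbb E\,Q(G)\le\exp\Big(O(NR^3)-R^4\min_{\mathcal N}\sum_{j=1}^N\frac{\mathrm{ov}_{\mathcal N}(d_j)}{\xi_j}\Big).
$$

**Step 4: Comparing with the integral.** On $[d_{j-1},d_j]$, we have $\mathrm{ov}_{\mathcal N}(z)\le\mathrm{ov}_{\mathcal N}(d_j)+O(\xi_j/R)$. The integral of $\xi^{-2}$ over this interval is $(1+O(1/R))/(R\xi_j)$. Hence

$$
\sum_{j=1}^N\frac{\mathrm{ov}_{\mathcal N}(d_j)}{\xi_j}\ge(1-O(1/R))\,R\int_{d_0}^{d_N}\frac{\mathrm{ov}_{\mathcal N}(z)}{\xi(z)^2}\,dz-O(N/R).
$$

At most $K$ elements of $\mathcal N$ lie in $(d_0,d_N)$. Apply Lemma 3 with $k=K+1$ and $W=N/R+O(R^{-6})\ge(1-9\alpha)\log L$. The right side is then at least $(1-o(1))N\Phi-O(N/R)$. Since $R\Phi\to\infty$, all error terms are negligible. ∎

## B Proof of auxiliary lemmas

By Theorem 4 of Hoeffding (1963), the moment generating function of a hypergeometric variable is at most that of the binomial with the same sample size and mean. If $Y$ is hypergeometric with mean $\bar y$, this gives $\mathbb Ee^{Y}\le e^{2\bar y}$ and $\mathbb Ee^{-Y}\le e^{-\bar y/2}$. Thus

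$$
\mathbb P\{Y>2\bar y+s\}\le e^{-s},\qquad\mathbb P\{Y<\bar y/2-s\}\le e^{-s}. \tag{13}
$$

**Lemma 8.** *Let $r,m,\ell,t$ be positive integers with $4r\le m\le\ell$ and $t\le(\ell-r)/2$, and put $z=\ell-m$. Draw $t$ items without replacement from $\ell-r$ items, of which $m-r$ are marked. If $f$ is the number of marked items drawn, then*

$$
\mathbb E\prod_{a=0}^{r-1}\frac{1-f/(m-a)}{1-t/(\ell-a)}\le\exp\Big(\frac{18\,tr^2z}{\ell^2m}\Big).
$$

*Proof.* Put $\theta=(m-r)/(\ell-r)$ and $b_a=(1-t/(\ell-a))^{-1}\in[1,2]$. Since $\log y\le y-1$, the logarithm of the product is at most

$$
\sum_ab_a\Big(\frac t{\ell-a}-\frac f{m-a}\Big)=c_0-c_1(f-t\theta),
$$

where

$$
c_0=\sum_a\frac{b_a\,t(r-a)z}{(\ell-a)(m-a)(\ell-r)}\le\frac{5tr^2z}{\ell^2m},\qquad c_1=\sum_a\frac{b_a}{m-a}\le\frac{8r}{3m}\le1 .
$$

Hoeffding's comparison and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give

$$
\mathbb Ee^{-c_1(f-t\theta)}\le e^{c_1^2t\theta(1-\theta)}.
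$$

Since $\theta(1-\theta)\le16mz/(9\ell^2)$, this exponent is at most $13\,tr^2z/(\ell^2m)$. Adding the bound on $c_0$ proves the lemma. ∎
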